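\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\FWC}{\texttt{FWC}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\disc}{disc}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}

\title{Spectrally Normalized ReLU Networks of Unbounded Depth Are
Lipschitz-Universal, and Wasserstein Coresets Are Optimal for Them}
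\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein coresets, with or without fairness constraints, are justified by an inequality: the $1$-Wasserstein distance between a coreset and its dataset bounds the change in the mean output of any ReLU network whose weight matrices have spectral norm at most one. Such networks cannot represent even the absolute value, so the bound might be very loose. We prove that for the Euclidean cost it is an equality when depth and biases are unrestricted. This follows from a universal approximation theorem: every $1$-Lipschitz map from a compact subset of $\R^d$ to $\R^k$ is a uniform limit of ReLU networks with orthogonal weights and width $d+k+1$. The proof also covers the MaxMin activation, which answers a question of Anil, Lucas and Grosse. We then bound the depth that is needed at unrestricted width. On a finite set of aspect ratio $\Delta$, depth $(C/\delta)^{2d+7}\log^3(2\Delta)$ recovers the Wasserstein distance up to a factor $1-\delta$. The exponential dependence on $d$ is necessary: for every $\gamma>0$ and all large $d$, two distributions on the unit sphere are at Wasserstein distance at least $1-\gamma$, yet no normalized ReLU network of depth at most $e^{c(\gamma)d}$ separates their means by more than $\gamma$.
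\end{abstract}

\section{Introduction}

A coreset replaces a large dataset by a few weighted points. It is often built before anyone knows which model will use it, so its quality has to be measured against a whole class of models. The Wasserstein distance is a common choice, because it controls the mean of every Lipschitz function at once \cite{claici}. Fair Wasserstein coresets (\FWC), introduced by Xiong et al.~\cite{fwc}, minimize this distance subject to demographic parity. The link to downstream learning is their Proposition~2.1, which bounds the discrepancy of a ReLU multilayer perceptron by the Wasserstein distance times a Lipschitz bound computed from the weight matrices.

That proposition leaves open whether the Wasserstein distance is the right objective or only a convenient upper bound. The difference matters, since reaching Wasserstein error $\gamma$ can take of order $\gamma^{-d}$ points. If networks with a certified Lipschitz constant formed a small part of the Lipschitz class, most of those points could be wasted.

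The same question is central to the study of Lipschitz networks. The usual certificate is the product of the spectral norms of the layers, which spectral normalization keeps at one \cite{miyato}. Anil, Lucas and Grosse \cite{anil} showed that a normalized ReLU network whose gradient has norm one almost everywhere must be affine. They proposed sorting activations as a remedy, and proved universality for them under a different matrix norm. They left the spectral norm open, and to our knowledge it has remained open both for their activation and for ReLU.

\paragraph{Contributions} We show that the obstruction found in \cite{anil} concerns exact representation only. All vector norms and transport costs in this paper are Euclidean, and biases are unrestricted.
\begin{enumerate}
\item We prove that ReLU networks with orthogonal weights, width $d+k+1$ and unbounded depth are dense in the $1$-Lipschitz maps from any compact subset of $\R^d$ to $\R^k$. The same holds for leaky ReLU, for the absolute value, and, with at most one more coordinate, for MaxMin. Hence the worst-case discrepancy over normalized networks of all depths equals the Wasserstein distance, and the \FWC\ problem is exactly the problem of finding a fair coreset of least discrepancy (Section~\ref{sec:universal}).
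\item We prove that at unrestricted width, for fixed dimension and fixed $\delta$, a depth polylogarithmic in the aspect ratio suffices to interpolate any $(1-\delta)$-Lipschitz data. Wasserstein coresets are therefore already near-optimal at polylogarithmic depth (Section~\ref{sec:depth}).
\item We prove that the depth must be exponential in $d$, at any width, for normalized ReLU networks to recover the Wasserstein distance within a constant factor. On the hypercube the necessary and sufficient depth is $e^{\Theta(d)}$. A factor $1-\delta$ also requires depth $\Omega(1/\delta)$, already on the line (Section~\ref{sec:lower}).
\end{enumerate}
Appendix~\ref{app:proofs} contains all proofs, and Appendix~\ref{app:limits} lists what the results do not cover.

\section{Background and Related Work}

\paragraph{Notation} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\sigma(t)=t_+=\max(t,0)$, applied coordinatewise. A \emph{normalized network of depth $K$} is a map
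\[
g=A_K\circ\sigma\circ A_{K-1}\circ\cdots\circ\sigma\circ A_0,\qquad A_l(z)=W_lz+b_l,\quad \|W_l\|\le 1 .
\]
Depth thus counts hidden layers, and every normalized network is $1$-Lipschitz. We call it \emph{orthogonal of width $N$} if all hidden layers have $N$ units, $W_1,\dots,W_{K-1}$ are orthogonal, $W_0$ has orthonormal columns and $W_K$ has orthonormal rows. We use the same terms for other activations. The MaxMin activation sorts consecutive pairs of coordinates. The \emph{aspect ratio} of a finite set is its diameter divided by its smallest positive distance. Unless we say otherwise, $C$ is an absolute constant that may change between occurrences.

\paragraph{Wasserstein distance and coresets} For compactly supported probability measures $\mu,\nu$ on $\R^d$, let
\[
\disc_K(\mu,\nu)=\sup_g|\E_\mu g-\E_\nu g|,\qquad \disc_\infty=\sup_K\disc_K,
\]
where $g$ ranges over scalar normalized ReLU networks of depth $K$ and any width. A ReLU layer with large biases acts as a translation on a bounded set, so $\disc_K$ is nondecreasing in $K$. By Kantorovich--Rubinstein duality \cite{villani}, the same supremum over all $1$-Lipschitz functions is $\W(\mu,\nu)$. Therefore
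\begin{equation}\label{eq:easy}
\disc_K(\mu,\nu)\le\W(\mu,\nu),
\end{equation}
which is the inequality behind \cite{claici} and \cite[Proposition~2.1]{fwc}.

In \cite{fwc} a record $Z=(D,X,Y)\in\calZ\subset\R^d$ consists of a protected attribute, features and an outcome. Let $p_Z$ be the empirical distribution of the data. Let $\calC_{m,\epsilon}$ be the set of probability measures $\nu$ on $\calZ$ with at most $m$ atoms such that $|\nu(Y=y\mid D=a)/p_T(y)-1|\le\epsilon$ for all $a$ and $y$, where $p_T$ is a target law. With the Euclidean cost, the \FWC\ problem is
\begin{equation}\label{eq:fwc}
w^\star=\inf_{\nu\in\calC_{m,\epsilon}}\W(\nu,p_Z).
\end{equation}

For shallow or small networks, \eqref{eq:easy} is far from tight. Coresets for one hidden layer correspond to approximations of zonoids, where the optimal error is $m^{-1/2-3/(2d)}$ \cite{siegel}, against $m^{-1/d}$ for $\W$. Networks with few parameters also cannot detect a large Wasserstein distance \cite{arora}. The width-independent bounds of \cite{golowich,sellke} use Frobenius norms, and \cite{vardi} studies spectral norms for one hidden layer. Theorem~\ref{thm:highdim} below assumes only spectral norms and allows any width and exponential depth.

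\paragraph{Lipschitz-constrained networks} If only the true Lipschitz constant of a network is constrained, universality is known \cite{eckstein}. Layerwise constraints are much more restrictive. With the $\ell_\infty$ operator norm, ReLU networks are not universal at any depth \cite{huster,neumayer}. See \cite{jiao} for rates when that norm may grow, and \cite{nakhleh} for the related saturation of depth in univariate variation spaces. Sorting networks are universal for scalar functions under a mixed norm in the first layer and the $\ell_\infty$ operator norm afterwards \cite{anil}. Spline activations are universal in one variable \cite{neumayer}, and \cite{murari} proves scalar universality for certain residual architectures. None of these results gives density for feedforward networks under spectral normalization when $d\ge2$. With no norm constraint at all, ReLU networks from $\R^d$ to $\R^k$ need width at least $d+1$, and width $d+k$ suffices \cite{hanin}. Our width is one more than the latter.

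\section{Universality of Orthogonal ReLU Networks}\label{sec:universal}

\begin{theorem}\label{thm:main}
Let $d,k\ge1$.
\begin{enumerate}
\item[(i)] Suppose $x_1,\dots,x_n\in\R^d$ and $y_1,\dots,y_n\in\R^k$ satisfy $|y_i-y_j|<|x_i-x_j|$ for all $i\ne j$. Then some orthogonal ReLU network of width $d+k+1$ maps every $x_i$ to $y_i$.
\item[(ii)] If $\Omega\subset\R^d$ is compact, every $1$-Lipschitz map $f:\Omega\to\R^k$ is a uniform limit of orthogonal ReLU networks of width $d+k+1$.
\end{enumerate}
The depth is not bounded in either part. Both parts also hold for the activation $\max(t,at)$ with any $a\in[-1,1)$, and for MaxMin with the width rounded up to an even number.
\end{theorem}

\begin{corollary}\label{cor:equal}
For compactly supported probability measures on $\R^d$,
\[
\disc_\infty(\mu,\nu)=\W(\mu,\nu),
\]
and the supremum may be restricted to orthogonal networks of width $d+2$. In particular, a coreset solves \eqref{eq:fwc} if and only if it minimizes $\disc_\infty(\nu,p_Z)$ over $\calC_{m,\epsilon}$.
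\end{corollary}

In the last statement the networks read the whole record $Z$. For networks that read only $(D,X)$, the discrepancy equals the Wasserstein distance between the corresponding marginals. The supremum is unchanged if the product of spectral norms is replaced by any smaller valid Lipschitz certificate.

We prove part (i) by viewing the hidden states of the $n$ inputs as a configuration of points, and moving that configuration in four steps.

\paragraph{Step 1. One layer pushes one point} Fix the activation $\max(t,at)$ and put $\beta=1/(1-a)$, so that $\beta=1$ for ReLU. For MaxMin put $\beta=1/2$. For $p,v\in\R^N$ with $v\neq0$, define the \emph{push}
\begin{equation}\label{eq:push}
\Pi_{p,v}(z)=z+\Big(1-\frac{\ip{v}{z-p}}{\beta|v|^2}\Big)_+v .
\end{equation}
It sends $p$ to $p+v$, and it fixes every $z$ with $\ip{v}{z-p}\ge\beta|v|^2$. For ReLU it is the metric projection onto a half-space.

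\begin{lemma}\label{lem:layer}
Let $\phi$ be the activation, with $N$ even in the case of MaxMin. On any bounded set, a push has the form $z\mapsto O^\top(\phi(Oz+b)-b)$ with $O$ orthogonal.
\end{lemma}

\paragraph{Step 2. Pushes follow any inward motion} Call $C^1$ paths $p_1,\dots,p_n:[\theta_0,\theta_1]\to\R^N$, with $n\ge2$, an \emph{inward motion} if
\begin{equation}\label{eq:inward}
\ip{\dot p_i(\theta)}{p_j(\theta)-p_i(\theta)}>0\qquad\text{for all }i\ne j\text{ and all }\theta .
\end{equation}
All other points then lie strictly ahead of $p_i$ in its direction of travel, so a short push moves $p_i$ and nothing else.

\begin{lemma}\label{lem:inward}
For every inward motion, a finite composition of pushes maps $p_i(\theta_0)$ to $p_i(\theta_1)$ for all $i$.
\end{lemma}

\paragraph{Step 3. One extra coordinate makes a contraction inward} Along the path $(\sqrt{1-\theta}\,x_i,\sqrt\theta\,y_i)$ all pairwise distances decrease. This is the leapfrog motion of Alexander \cite{alexander}, known from the Kneser--Poulsen problem \cite{bezdek}. It is not inward in general, since \eqref{eq:inward} forces the points to be in convex position. We add a height $h_i=(|x_i|^2-|y_i|^2)/4$ and let all points rise at a common speed. For $s>0$, put
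\begin{equation}\label{eq:path}
p_i(\theta)=\Big(\sqrt{1-\theta}\,x_i,\ \sqrt\theta\,y_i,\ sh_i+\frac{\theta-s^2}{s}\Big).
\end{equation}
For $0<\theta<1$ we obtain
\begin{equation}\label{eq:key}
\begin{aligned}
\ip{\dot p_i}{p_j-p_i}&=-\tfrac12\ip{x_i}{x_j-x_i}+\tfrac12\ip{y_i}{y_j-y_i}+h_j-h_i\\
&=\tfrac14\big(|x_i-x_j|^2-|y_i-y_j|^2\big).
\end{aligned}
\end{equation}
So the motion is inward exactly when the data form a strict contraction, whatever the value of $s$. The form $|x|^2-|y|^2$ plays a related role in convex-analytic proofs of Kirszbraun's theorem \cite{reich}.

\paragraph{Step 4. Start the motion} At $\theta=s^2$ the configuration \eqref{eq:path} is $(\sqrt{1-s^2}\,x_i,sy_i,sh_i)$. The labels are already present, but only at the small scale $s$, and at that scale arbitrary values can be written. We write them one point at a time, in the spirit of the max--min strings of \cite{hanin}.

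\begin{lemma}\label{lem:seed}
Let $x_1,\dots,x_n\in\R^d$ be distinct and let $w_1,\dots,w_n\in\R^l$, with $l\ge1$. For every sufficiently small $s>0$, a composition of $2n$ pushes in $\R^{d+l}$ maps each $(x_i,0)$ to a point $(x_i',sw_i)$, where $|x_i'-x_i|=O(s^2)$ as $s\to0$.
\end{lemma}

The inequalities \eqref{eq:inward} survive the small change in the $x_i$. The motion then amplifies the labels from scale $s$ to full size, and the last layer reads them off.

\section{Reaching the Wasserstein Distance at Polylogarithmic Depth}\label{sec:depth}

The network of Section~\ref{sec:universal} moves one point per layer. Wide networks can be far shallower.

\begin{theorem}\label{thm:depth}
Let $\Omega\subset\R^d$ be a finite set of aspect ratio $\Delta$, let $0<\delta\le1/2$, and let
\[
K\ge(C/\delta)^{2d+7}\log^3(2\Delta).
\]
Then for every $k$, every $(1-\delta)$-Lipschitz map $f:\Omega\to\R^k$ is the restriction of a normalized ReLU network of depth $K$ and some finite width.
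\end{theorem}

\begin{corollary}\label{cor:depth}
Let $0<\delta\le1/2$, $0<h<1$ and $K\ge(C/\delta)^{2d+7}\log^3(4/h)$. For all probability measures on the unit ball of $\R^d$,
\[
(1-\delta)\W(\mu,\nu)-4h\le\disc_K(\mu,\nu)\le\W(\mu,\nu).
\]
\end{corollary}

Suppose that $\calZ$ lies in the unit ball and $0<w^\star<\infty$, and take $\delta<1/2$ and $h=\delta w^\star/4$. Then $(1-2\delta)\W\le\disc_K\le\W$ for every fair coreset. An optimum of either objective is thus within a factor $1/(1-2\delta)$ of optimal for the other.

The corollary also determines the coreset size. Let $\mu$ be uniform on the unit ball, $0<\gamma<1$ and $K\ge C^d\log^3(16/\gamma)$. A $\gamma$-net gives a coreset with $\disc_K\le\gamma$ and at most $(3/\gamma)^d$ atoms. Conversely, a coreset in the ball with $\disc_K\le\gamma$ has $\W\le4\gamma$, by the case $\delta=1/2$, $h=\gamma/4$. Half of the volume then lies within $8\gamma$ of its atoms, so it has at least $\frac12(8\gamma)^{-d}$ of them.

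\subsection{One Layer with a Reusable Auxiliary Input}

Write $\abs$ for the coordinatewise absolute value. The main step is to express the loss of squared distance under $f$ as the loss under a single $\abs$ layer.

\begin{lemma}\label{lem:catalyst}
Let $\Omega$, $\delta$ and $f$ be as in Theorem~\ref{thm:depth}. There are $N$ and $a:\Omega\to\R^N$ such that $b=\abs\circ\,a$ satisfies
\begin{equation}\label{eq:balance}
|x-x'|^2+|b(x)-b(x')|^2=|f(x)-f(x')|^2+|a(x)-a(x')|^2\qquad(x,x'\in\Omega)
\end{equation}
and $\Lip(b)^2\le\Lambda_\delta:=(C_0/\delta)^{d+2}\log(2\Delta)$, where $C_0\ge2$ is an absolute constant.
\end{lemma}

By \eqref{eq:balance}, an affine map of norm at most one sends $(x,b(x))$ to $(f(x),a(x))$. An $\abs$ layer then gives $(f(x),b(x))$. So one layer computes $f$ if it is handed $b(x)$, and it returns $b(x)$ unchanged. We split the input into $T$ weak copies and process them in turn with the same auxiliary vector, which reduces its relative size by $\sqrt T$. This use of a catalyst is borrowed from the transducers of quantum query complexity \cite{belovs}.

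\subsection{Computing the Auxiliary Input}

For $w:\Omega\to\R^k$, let $\cost_K(w)$ be the infimum of those $M>0$ for which $w/M$ is the restriction of a normalized ReLU network of depth $K$. Let $M_K$ be the supremum of $\cost_K(w)$ over all $k$ and all $1$-Lipschitz $w$. The map $b$ is itself Lipschitz, so a crude method for computing Lipschitz maps yields a better one.

\begin{lemma}\label{lem:boot}
We have $M_2\le2\sqrt d\,\Delta(3\Delta)^d$. For $0<\delta\le1/2$ and integers $T\ge1$, $K\ge2$ and $K'\ge K+5T^2/\delta$,
\[
M_{K'}^2\le(1-\delta)^{-4}\big(1+\Lambda_\delta M_K^2/T\big).
\]
\end{lemma}

Iterating this inequality proves Theorem~\ref{thm:depth}.

\section{Lower Bounds on the Depth}\label{sec:lower}

\subsection{Dependence on the Dimension}

In high dimension and at subexponential depth, uniform subsampling can give good coresets of a size at which every coreset is poor in Wasserstein distance.

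\begin{theorem}\label{thm:highdim}
Let $\mu$ be uniform on $\{\pm1/\sqrt d\}^d$, and let $\mu_m$ be the empirical measure of $m$ independent draws from $\mu$. For $K\ge1$ and $0<\gamma<1$, put
\[
r=\big\lceil144\gamma^{-2}\log(144K/\gamma^2)\big\rceil,\qquad V=\sum_{j=1}^r\binom dj .
\]
\begin{enumerate}
\item[(i)] If $m\ge CV^3K^4\gamma^{-10}$, then $\E\disc_K(\mu,\mu_m)\le\gamma$.
\item[(ii)] There is $c=c(\gamma)>0$ such that, for all large $d$, some $\nu$ on $\{\pm1/\sqrt d\}^d$ satisfies $\W(\mu,\nu)\ge1-\gamma$ and $\disc_K(\mu,\nu)\le\gamma$ for all $K\le e^{cd}$.
\end{enumerate}
\end{theorem}

The hypercube has aspect ratio $\sqrt d$. Together with Theorem~\ref{thm:depth}, part (ii) shows that the least depth at which $\disc_K\ge\W/2$ for all pairs of measures on it is $e^{\Theta(d)}$. The proof builds a quadratic form on the sample that is small for the input coordinates. Affine layers cannot increase the form, and a ReLU layer increases it only slightly.

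\subsection{Dependence on the Accuracy}

No finite depth gives equality in \eqref{eq:easy} for all measures.

\begin{proposition}\label{prop:line}
Let $\mu$ be the unit mass at $0\in\R$ and let $\nu$ be uniform on $\{-1,1\}$. Then $\W(\mu,\nu)=1$ and $\disc_K(\mu,\nu)\le\sqrt{K/(K+1)}$.
\end{proposition}

\section{An Alternative View: Products of Projections}

For ReLU, the proof of Theorem~\ref{thm:main} gives a statement in convex geometry. Every $1$-Lipschitz map from a compact subset of $\R^d$ to $\R^k$ is a uniform limit of maps that embed $\R^d$ in $\R^{d+k+1}$, project successively onto finitely many half-spaces, and keep $k$ coordinates.

The push \eqref{eq:push} can also be written as $z\mapsto z-\beta^{-1}\sigma(\ip wz+b)\,w$ with $|w|=1$. This is a gradient step on a convex potential with one neuron, of the kind used to build $1$-Lipschitz residual networks \cite{meunier,murari}. Those networks are therefore universal for vector-valued $1$-Lipschitz maps on compact sets, with any fixed step size $\beta^{-1}\in(0,2]$. Zero padding at the input and a coordinate projection at the output are the only other operations needed.

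\section{Discussion and Conclusions}

At unbounded depth, spectral normalization costs ReLU networks nothing in approximation power on compact sets. The Euclidean Wasserstein objective of \cite{claici,fwc} is therefore exactly the worst-case discrepancy of these networks, under any constraint on the coreset. In fixed dimension this is nearly true at polylogarithmic depth. In high dimension it can fail completely below exponential depth. Three questions remain: (i) whether the factor $(C/\delta)^{2d+7}$ can be replaced by $C^d/\delta$, (ii) what the optimal dependence on the aspect ratio is, and (iii) whether width $d+1$ suffices for scalar outputs.

\appendix

\section{Theoretical Proofs}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:universal}}

\begin{proof}[Proof of Lemma~\ref{lem:layer}]
Let $e=v/|v|$ and $t(z)=\ip e{z-p}-\beta|v|$, so that $\Pi_{p,v}(z)=z+\beta^{-1}(-t(z))_+e$. For $\phi(t)=\max(t,at)$ we have $\phi(t)-t=\beta^{-1}(-t)_+$. Take $O$ with first row $e$, and choose $b_1$ so that the first coordinate of $Oz+b$ is $t(z)$. Choose the other biases so large that the other coordinates are positive on the bounded set. Then $\phi$ leaves them unchanged, and the formula follows.

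For MaxMin, the push reflects the half-space $\{t<0\}$ in its boundary. Choose the first two rows of $O$ with difference $\sqrt2\,e$, and choose biases so that the first two coordinates of $Oz+b$ differ by $\sqrt2\,t(z)$. Sorting this pair is the required reflection. Large biases keep every other pair in sorted order.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:inward}]
By compactness, the left side of \eqref{eq:inward} is at least some $c>0$. Divide $[\theta_0,\theta_1]$ into intervals $[\theta,\theta+\tau]$, and let $v_i=p_i(\theta+\tau)-p_i(\theta)$. Then $v_i=\tau\dot p_i(\theta)+o(\tau)$, uniformly in $\theta$. For $j\ne i$ and $z\in\{p_j(\theta),p_j(\theta+\tau)\}$,
\[
\ip{v_i}{z-p_i(\theta)}\ge c\tau-o(\tau),\qquad \beta|v_i|^2=O(\tau^2).
\]
For small $\tau$, therefore, $v_i\ne0$ and $\Pi_{p_i(\theta),v_i}$ fixes both the old and the new position of every other point. Applying these pushes for $i=1,\dots,n$ advances the configuration by one interval.
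\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:seed}]
Choose a unit vector $u$ and relabel the points so that $\ip u{x_i-x_j}\ge2c>0$ whenever $i>j$. Call a family of configurations $p_j=(x_j',w_j')$, indexed by small $s$, \emph{flat} if $|x'_j-x_j|=O(s^2)$ and $|w'_j|=O(s)$ for all $j$. The initial family $(x_j,0)$ is flat.

Take a flat family, an index $i$, and vectors $b=b(s)\in\R^l$ with $|b|\ge s$ and $|b|=O(s)$. Put $v=(-Ms^2u,b)$. We claim that for a suitable constant $M$ and all small $s$, the push $\Pi_{p_i,v}$ fixes $p_1,\dots,p_{i-1}$ and keeps the family flat. There is a constant $B$, depending on the family and on $b$ but not on $M$ or $s$, such that for $j<i$ and small $s$,
\[
\ip v{p_j-p_i}=Ms^2\ip u{x_i'-x_j'}+\ip b{w'_j-w'_i}\ge(Mc-B)s^2,\qquad
\beta|v|^2\le\beta M^2s^4+Bs^2 .
\]
If $Mc>2B$, these points are fixed once $s$ is small. Next, $\ip v{p_j-p_i}=O(s^2)$ for every $j$, while $|v|^2\ge s^2$. By \eqref{eq:push}, every point moves by $O(1)$ times $v$. This proves the claim.

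Now treat $i=1,\dots,n$ in order. The required change $b^*=sw_i-w_i'$ is $O(s)$. For a fixed unit vector $e\in\R^l$, write it as the sum of $b^{(1)}=(|b^*|+s)e$ and $b^{(2)}=b^*-b^{(1)}$. Both have norm at least $s$ and are $O(s)$. Two applications of the claim set the second component of point $i$ to $sw_i$, and later pushes do not move that point.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) We may assume $n\ge2$, since the output bias handles $n=1$. Choose $\theta_1\in(0,1)$ so close to $1$ that $\tilde y_i=y_i/\sqrt{\theta_1}$ still satisfies $|\tilde y_i-\tilde y_j|<|x_i-x_j|$ for $i\ne j$. Let $h_i=(|x_i|^2-|\tilde y_i|^2)/4$. By Lemma~\ref{lem:seed} with $w_i=(\tilde y_i,h_i)$, pushes in $\R^{d+k+1}$ map $(x_i,0,0)$ to $(x_i',s\tilde y_i,sh_i)$. Put $\tilde x_i=x_i'/\sqrt{1-s^2}$ and
\[
p_i(\theta)=\Big(\sqrt{1-\theta}\,\tilde x_i,\ \sqrt\theta\,\tilde y_i,\ sh_i+\frac{\theta-s^2}s\Big),\qquad s^2\le\theta\le\theta_1 .
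\]
These paths are $C^1$ and start at the points just obtained. We have
\[
\ip{\dot p_i}{p_j-p_i}=-\tfrac12\ip{\tilde x_i}{\tilde x_j-\tilde x_i}+\tfrac12\ip{\tilde y_i}{\tilde y_j-\tilde y_i}+h_j-h_i .
\]
The right side does not depend on $\theta$. As $s\to0$ we have $\tilde x_i\to x_i$, so by \eqref{eq:key} it tends to $\frac14(|x_i-x_j|^2-|\tilde y_i-\tilde y_j|^2)>0$. Fix $s$ so small that the motion is inward. By Lemma~\ref{lem:inward}, further pushes reach $p_i(\theta_1)$, whose middle block is $y_i$.

Represent the pushes by Lemma~\ref{lem:layer}, with orthogonal matrices $O_1,\dots,O_K$. Let $J$ be the inclusion of $\R^d$ and $P$ the projection onto the middle block. The weights of the resulting network are $O_1J$, $O_{l+1}O_l^\top$ and $PO_K^\top$, so it is orthogonal. For MaxMin, append a zero coordinate if $d+k+1$ is odd.

(ii) For $0<h<1$, let $x_1,\dots,x_n$ be distinct points forming an $h$-net of $\Omega$, and apply (i) with $y_i=(1-h)f(x_i)$. Both $f$ and the network $g$ are $1$-Lipschitz, so $\sup_\Omega|g-f|\le2h+h\sup_\Omega|f|$.
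\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:equal}]
Apply Theorem~\ref{thm:main}(ii) with $k=1$ on the union of the two supports, and use Kantorovich--Rubinstein duality.
\end{proof}

\subsection{Proofs for Section~\ref{sec:depth}}

We first write a perturbed constant as an inner product of nonnegative functions. The tensor series is a device of Krivine \cite{krivine}.

\begin{lemma}\label{lem:positive}
Let $U$ be a finite subset of the ball of radius $1/2$ in a Euclidean space. There are maps $F,F'$ from $U$ to the nonnegative functions in $L^2$ of a probability space, with norms and Lipschitz constants at most $C$, such that $\ip{F(u)}{F'(v)}=1+\ip uv$ for all $u,v\in U$.
\end{lemma}

\begin{proof}
Put $u^\circ=\bigoplus_{l\ge1}u^{\otimes l}/\sqrt l$ and $v^\bullet=\bigoplus_{l\ge1}(-1)^{l+1}v^{\otimes l}/\sqrt l$. Then $\ip{u^\circ}{v^\bullet}=\log(1+\ip uv)$, and both vectors have squared norm at most $\log(4/3)<1$. Since $|u^{\otimes l}-\tilde u^{\otimes l}|\le l2^{1-l}|u-\tilde u|$, both maps are $\frac43$-Lipschitz.

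Let $G$ be a standard Gaussian vector in the finite-dimensional span of these vectors, and let $L(w)=\exp(\ip Gw-|w|^2/2)$. Then $\E[L(w)L(w')]=e^{\ip w{w'}}$. For $|w|\le1$, the derivative of $L$ in a unit direction $\xi$ has squared $L^2$ norm $e^{|w|^2}(1+\ip w\xi^2)\le2e$. Take $F(u)=L(u^\circ)$ and $F'(v)=L(v^\bullet)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:catalyst}]
Rescale so that the positive distances in $\Omega$ lie in $[1,\Delta]$. Let
\[
q(x,x')=|x-x'|^2-|f(x)-f(x')|^2\ge\delta|x-x'|^2 .
\]
It suffices to find $\lambda,\lambda':\Omega\to[0,\infty)^N$ with
\begin{equation}\label{eq:factor}
\ip{\lambda(x)}{\lambda'(x')}=q(x,x'),\qquad \Lip(\lambda)^2,\ \Lip(\lambda')^2\le\Lambda_\delta .
\end{equation}
Indeed, $q(x,x)=0$ forces $\lambda(x)$ and $\lambda'(x)$ to have disjoint supports. So $a=(\lambda-\lambda')/\sqrt8$ has $b=(\lambda+\lambda')/\sqrt8$, and
\[
|a(x)-a(x')|^2-|b(x)-b(x')|^2=-\tfrac12\ip{\lambda(x)-\lambda(x')}{\lambda'(x)-\lambda'(x')}=q(x,x').
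\]

\emph{A partition of unity on pairs.} We use a smoothed well-separated pair decomposition (compare \cite{callahan}). Put $R=200/\delta$, $J=\lceil\log_2(3\Delta)\rceil$ and $r_j=2^j/(2R)$ for $0\le j\le J$. Let $\mathcal N_j$ be a maximal $r_j$-separated subset of $\Omega$. A ball of radius $tr_j$ contains at most $(2t+1)^d$ of its points. For $c\in\mathcal N_j$ and $x\in\Omega$, let
\[
\varphi_{j,c}(x)=\frac{(2r_j-|x-c|)_+}{\sum_{\tilde c\in\mathcal N_j}(2r_j-|x-\tilde c|)_+}.
\]
The denominator is at least $r_j$ and has at most $5^d$ nonzero terms. Hence $\Lip(\varphi_{j,c})\le3\cdot5^d/r_j$. Define
\[
\psi_j(x,x')=\sum_{c,c'\in\mathcal N_j:\ |c-c'|>Rr_j}\varphi_{j,c}(x)\varphi_{j,c'}(x').
\]
Then $\psi_j=1$ if $|x-x'|\ge(R+4)r_j$, and $\psi_j=0$ if $|x-x'|\le(R-4)r_j$. It follows that $\psi_0=\mathbf 1[x\ne x']$, that $\psi_J=0$, and that $\psi_{j+1}>0$ implies $\psi_j=1$. By telescoping,
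\[
\mathbf 1[x\ne x']=\sum_{j<J}\psi_j(1-\psi_{j+1})=\sum_\iota\alpha_\iota(x)\alpha'_\iota(x').
\]
Here $\iota=(j,c,c',e,e')$ ranges over $c,c'\in\mathcal N_j$ with $|c-c'|>Rr_j$ and $e,e'\in\mathcal N_{j+1}$ with $|e-e'|\le Rr_{j+1}$. The factors are $\alpha_\iota=\varphi_{j,c}\varphi_{j+1,e}$ and $\alpha'_\iota=\varphi_{j,c'}\varphi_{j+1,e'}$.

Discard the indices for which a factor vanishes identically. For the others, with $r=r_j$, we have $|c-e|,|c'-e'|<6r$ and therefore $Rr<|c-c'|\le3Rr$. The factors take values in $[0,1]$ and are $C5^d/r$-Lipschitz. They vanish outside the balls of radius $2r$ about $c$ and $c'$, respectively. By the packing bound, at most $J(CR)^d$ factors are nonzero at any one point.

\emph{Factoring $q$ on one pair of balls.} Fix $\iota$ and let $Q=q(c,c')$, so that $\delta|c-c'|^2\le Q\le9R^2r^2$. For $x,x'\in\Omega$ with $|x-c|\le2r$ and $|x'-c'|\le2r$, put
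\begin{align*}
u(x)&=\Big(\tfrac{4(q(x,c')-Q)}Q,\ \tfrac14,\ \sqrt{\tfrac2Q}\,(x-c),\ \sqrt{\tfrac2Q}\,(f(x)-f(c))\Big),\\
v(x')&=\Big(\tfrac14,\ \tfrac{4(q(c,x')-Q)}Q,\ -\sqrt{\tfrac2Q}\,(x'-c'),\ \sqrt{\tfrac2Q}\,(f(x')-f(c'))\Big).
\end{align*}
Expanding the squares gives
\[
q(x,x')=q(x,c')+q(c,x')-Q-2\ip{x-c}{x'-c'}+2\ip{f(x)-f(c)}{f(x')-f(c')},
\]
that is, $q(x,x')=Q(1+\ip{u(x)}{v(x')})$. On the domain of $u$, the function $q(\cdot,c')$ has Lipschitz constant at most $4(|c-c'|+2r)\le5|c-c'|$. Hence
\[
\Lip(u)\le\frac{20|c-c'|}{Q}+\frac2{\sqrt Q}\le\frac{22}{\delta Rr}\le\frac1{8r}.
\]
Since $|u(c)|=1/4$, we get $|u|\le1/2$. The same bounds hold for $v$. With the maps of Lemma~\ref{lem:positive}, set
\[
\lambda_\iota(x)=\sqrt Q\,\alpha_\iota(x)F(u(x)),\qquad\lambda'_\iota(x')=\sqrt Q\,\alpha'_\iota(x')F'(v(x')),
\]
and extend both by zero outside their balls. Their inner product is $\alpha_\iota(x)\alpha_\iota'(x')q(x,x')$. Both are $C5^dR$-Lipschitz on $\Omega$. For two points in the ball this is the product rule. If one point is outside, the cutoff vanishes there, and its Lipschitz bound suffices.

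\emph{Assembling the pieces.} Let $\lambda=\bigoplus_\iota\lambda_\iota$ and $\lambda'=\bigoplus_\iota\lambda'_\iota$. Their inner product is $q$. At most $2J(CR)^d$ summands are nonzero at either of two given points, so their squared Lipschitz constants are at most $J(CR)^{d+2}$ after enlarging $C$. This is \eqref{eq:factor}, but with nonnegative $L^2$ functions in place of vectors.

The Gram matrix of these finitely many functions is an integral of matrices $\xi\xi^\top$ with $\xi\ge0$. The finite sums of such matrices form a closed convex cone, because its trace-one section is the convex hull of a compact set. So the Gram matrix is such a finite sum. It is therefore also the Gram matrix of nonnegative vectors in some $\R^N$, and these satisfy \eqref{eq:factor}.
\end{proof}

The next lemma turns a vector by many small projections, as in the quantum Zeno effect.

\begin{lemma}\label{lem:fold}
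For every integer $\ell\ge2$ and every bounded interval, a normalized ReLU network of depth $2\ell$ computes $t\mapsto c_\ell|t|$ on that interval, where $c_\ell=\cos^\ell(\pi/(2\ell))\ge1-2/\ell$.
\end{lemma}

\begin{proof}
Map $t$ to $(t,0)\in\R^2$ and put $\omega=\pi/(2\ell)$. For $j=1,\dots,\ell$, project onto the half-plane of polar angles $[j\omega,j\omega+\pi]$. Each step turns the image of the positive ray by $\omega$, shortens it by the factor $\cos\omega$, and fixes the negative ray. Then project onto the half-planes $[-j\omega,\pi-j\omega]$. These turn the negative ray in the same way and fix the ray at angle $\pi/2$. The result is $(0,c_\ell|t|)$. Each projection is one layer by Lemma~\ref{lem:layer}, and $c_\ell\ge1-\ell\omega^2/2\ge1-2/\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:boot}]
We use positive homogeneity of $\sigma$ in two ways. First, the cost of a map computed by any ReLU network is at most the product of its spectral norms. Second, if $g$ is normalized and $t>0$, so is $tg(\cdot/t)$, since only the biases change. The map $x\mapsto(t_1x,t_2x)$ is an isometry when $t_1^2+t_2^2=1$. Running two networks in parallel therefore gives
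\begin{equation}\label{eq:parallel}
\cost_K\big((w_1,w_2)\big)^2\le\cost_K(w_1)^2+\cost_K(w_2)^2 .
\end{equation}
Coordinates can be carried through a layer by large biases. So the identity has cost at most one, and $\cost_K$ is nonincreasing in $K$.

For the first claim, rescale so that the positive distances in $\Omega=\{x_1,\dots,x_n\}$ lie in $[1,\Delta]$. Then $n\le(3\Delta)^d$, and on $\Omega$ every map $w$ satisfies
\[
w(x)=w(x_1)+\sum_i\big(w(x_i)-w(x_1)\big)\,\sigma\Big(1-\sum_{l=1}^d\big[\sigma(x^{(l)}-x_i^{(l)})+\sigma(x_i^{(l)}-x^{(l)})\big]\Big).
\]
If $w$ is $1$-Lipschitz, the three weight matrices have norms at most $\sqrt{2n}$, $\sqrt{2d}$ and $\sqrt n\,\Delta$.

For the second claim, let $w$ be $1$-Lipschitz, and apply Lemma~\ref{lem:catalyst} to $f=(1-\delta)w$. By \eqref{eq:balance}, the configurations $(x,b(x))$ and $(f(x),a(x))$ have the same pairwise distances. They are therefore related by an isometry of their affine hulls. Composing it with the projection onto the first hull gives an affine map $U$, with linear part of norm at most one, such that $U(x,b(x))=(f(x),a(x))$.

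By \eqref{eq:parallel}, the map $x\mapsto(x,\dots,x,b(x))$, with $T$ copies of $x$, has squared cost at most $T+\Lambda_\delta M_K^2$ at depth $K$. For $t=1,\dots,T$, apply $U$ to the $t$-th copy and the last block, and then apply $\abs$ to the last block. This produces $(f(x),\dots,f(x),b(x))$. A linear map of norm one sends that to $\sqrt T f(x)$.

To use ReLU only, let $\ell=\lceil2T/\delta\rceil$ and replace each $\abs$ by the network of Lemma~\ref{lem:fold}, in parallel on all coordinates of the block. In each round, multiply the other blocks by $c_\ell$ as well. In round $t$, multiply the bias of $U$ by $c_\ell^{t-1}$. The output becomes $c_\ell^T\sqrt Tf(x)$, where $c_\ell^T\ge1-2T/\ell\ge1-\delta$. We have appended a normalized network of depth $2\ell T\le5T^2/\delta$, which does not increase the cost. Hence $(1-\delta)^4T\cost_{K'}(w)^2\le T+\Lambda_\delta M_K^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
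Apply Lemma~\ref{lem:boot} with parameter $1/2$ and $T=\lceil32\Lambda_{1/2}\rceil$. It gives $M_{K+10T^2}^2\le16+M_K^2/2$. Start at depth $2$, where $\log M_2\le Cd\log(2\Delta)$. After $Cd\log(2\Delta)$ rounds we reach $M_{K_1}^2\le33$ at a depth $K_1\le C^d\log^3(2\Delta)$.

Apply the lemma once more, with parameter $\delta'=\delta/3$ and $T=\lceil33\Lambda_{\delta'}/\delta'\rceil$. This adds depth at most $(C/\delta)^{2d+7}\log^2(2\Delta)$ and gives
\[
M_K\le(1-\delta')^{-2}(1+\delta')^{1/2}<(1-\delta')^{-3}\le(1-\delta)^{-1}.
\]
So every $(1-\delta)$-Lipschitz map has cost less than one, and is the restriction of a normalized network.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
A maximal $h$-separated subset $\Omega$ of the ball has aspect ratio at most $2/h$. Given a $1$-Lipschitz function $f$, Theorem~\ref{thm:depth} gives a normalized network $g$ equal to $(1-\delta)f$ on $\Omega$. Then $|g-(1-\delta)f|\le2h$ on the ball. Integrate against $\mu-\nu$ and take the supremum over $f$.
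\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:highdim}]
(i) Put $\tau=\gamma^2/144$, $\rho=1-\tau$ and $\eta=\tau/(3K)$. The choice of $r$ gives $\rho^r\le\tau/K$, so $\kappa:=3\eta+\rho^r\le2\tau/K$. The characters $\chi_I(x)=\prod_{i\in I}\sqrt d\,x_i$ form an orthonormal basis of $L^2(\mu)$. Let $\chi(x)\in\R^V$ list those with $1\le|I|\le r$. Then $|\chi(x)|=\sqrt V$ and $\E_\mu\chi=0$.

\emph{A good event.} Let $\mu_m'$ be an independent copy of $\mu_m$, and let $\pi=(\mu_m+\mu_m')/2$. By Jensen's inequality, it suffices to bound $\E\disc_K(\mu_m,\mu_m')$. Let $\zeta$ be the largest error made by either sample in estimating $\mu(\chi\in H)$, over all half-spaces $H\subset\R^V$. Half-spaces have VC dimension $V+1$, so the uniform law of large numbers gives $\E\zeta\le C\sqrt{V/m}$ \cite[Section~8.3]{vershynin}. By Markov's inequality and the assumption on $m$, we have $4V\zeta\le\eta^2$ with probability at least $1-\gamma/4$. We work on this event.

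For a unit vector $p\in\R^V$, the laws of $\ip p\chi$ under $\mu$ and $\pi$ live on an interval of length $2\sqrt V$, and their distribution functions differ by at most $\zeta$. Their monotone coupling has mean absolute difference at most $2\sqrt V\zeta$. Lifting it to the cube gives $X\sim\mu$ and $X'\sim\pi$ with
\begin{equation}\label{eq:couple}
\E\ip p{\chi(X)-\chi(X')}^2\le4V\zeta\le\eta^2 .
\end{equation}
The same holds with $\mu_m$ or $\mu_m'$ in place of $\pi$. In particular, the mean of $\chi$ under each of these three measures has norm at most $\eta$.

\emph{Transfer from the sample to the cube.} For a function $g$ on the cube, let $\bar g$ and $\sd(g)$ be its mean and standard deviation under $\pi$, and let $c(g)=\Cov_\pi(g,\chi)\in\R^V$. We claim that for $g\ge0$ there is a function $G$ on the cube with
\begin{equation}\label{eq:dense}
G\ge0,\qquad\E_\mu G=\bar g,\qquad\Var_\mu G\le\sd(g)^2,\qquad|\E_\mu[G\chi]-c(g)|\le\eta\sd(g).
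\end{equation}
The argument follows the separation proof of the dense model theorem \cite{gowers}. The first three conditions define a compact convex set of functions. Given a unit vector $p$, take the coupling \eqref{eq:couple} and let $G(x)=\E[g(X')\mid X=x]$. This function lies in the set, and by Cauchy--Schwarz,
\[
\ip p{\E_\mu[G\chi]}=\E\big[(g(X')-\bar g)\ip p{\chi(X)}\big]\ge\ip p{c(g)}-\eta\sd(g).
\]
So no hyperplane separates $c(g)$ from the image of the set under $G\mapsto\E_\mu[G\chi]$ by more than $\eta\sd(g)$. This proves the claim. Bessel's inequality now gives $|c(g)|\le(1+\eta)\sd(g)$, first for $g\ge0$ and then, after adding a constant, for all $g$.

\emph{The quadratic form.} Define
\[
\calE(g,g')=\Cov_\pi(g,g')-\sum_{1\le|I|\le r}\rho^{|I|}c_I(g)c_I(g'),\qquad\calE(g)=\calE(g,g).
\]
This form ignores additive constants. Since $\rho(1+\eta)^2\le1$, it satisfies $0\le\calE(g)\le\sd(g)^2$.

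Let $g,g'\ge0$ with $gg'=0$, so that $\Cov_\pi(g,g')=-\bar g\bar g'$. Let $G,G'$ be given by \eqref{eq:dense}. The operator $T_\rho$ with $T_\rho\chi_I=\rho^{|I|}\chi_I$ averages over independent sign flips, so it preserves nonnegativity. Therefore
\begin{align*}
0\le\E_\mu[G\,T_\rho G']&=\bar g\bar g'+\sum_{I\ne\emptyset}\rho^{|I|}\,\E_\mu[G\chi_I]\,\E_\mu[G'\chi_I]\\
&\le\bar g\bar g'+\sum_{1\le|I|\le r}\rho^{|I|}c_I(g)c_I(g')+(3\eta+\rho^r)\sd(g)\sd(g').
\end{align*}
The last step uses \eqref{eq:dense} for $|I|\le r$ and Parseval's identity for $|I|>r$. Thus $\calE(g,g')\le\kappa\sd(g)\sd(g')$. Apply this to the positive and negative parts of an arbitrary function $a=a_+-a_-$. Their covariance is nonpositive, so $2\sd(a_+)\sd(a_-)\le\sd(a)^2$, and
\begin{equation}\label{eq:relu}
\calE(a_+)=\calE(a)-\calE(a_-)+2\calE(a_+,a_-)\le\calE(a)+\kappa\sd(a)^2 .
\end{equation}

\emph{Passing through the network.} For a vector-valued map, sum $\calE$ over the coordinates. The result is the trace of a positive semidefinite matrix, so an affine layer of norm at most one does not increase it. Each pre-activation vector is a $1$-Lipschitz function of $x$, so its total variance under $\pi$ is at most that of $x$, which is at most one. By \eqref{eq:relu}, each ReLU layer adds at most $\kappa$.

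At the input, $v_i=\Var_\pi\chi_{\{i\}}$ lies in $[1-\eta^2,1]$, so $\calE(\chi_{\{i\}})\le v_i-\rho v_i^2\le\tau+\eta^2\le2\tau$. Since $x_i=\chi_{\{i\}}/\sqrt d$, the sum over input coordinates is at most $2\tau$. Every scalar normalized network $g$ of depth $K$ therefore has $\calE(g)\le2\tau+K\kappa\le4\tau$ and $\sd(g)\le1$.

Let $\xi$ be the density of $(\mu_m-\mu'_m)/2$ with respect to $\pi$. Then $|\xi|\le1$, $\bar\xi=0$ and $|c(\xi)|\le\eta$. By Cauchy--Schwarz for $\calE$,
\[
\tfrac12|\E_{\mu_m}g-\E_{\mu_m'}g|=|\Cov_\pi(g,\xi)|\le\sqrt{\calE(g)\calE(\xi)}+|c(g)||c(\xi)|\le2\sqrt\tau+2\eta\le3\sqrt\tau .
\]
So $\disc_K(\mu_m,\mu'_m)\le6\sqrt\tau=\gamma/2$ on the good event. It is always at most $2$, and the bad event has probability at most $\gamma/4$. This proves (i).

(ii) Let $\nu$ have at most $m$ atoms, lying on lines through the origin with unit directions $e_1,\dots,e_m$. A unit vector $x$ is at distance at least $1-\max_j|\ip x{e_j}|$ from the atoms. Under $\mu$, each $\ip x{e_j}$ is subgaussian with variance proxy $1/d$. Hence
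\begin{equation}\label{eq:far}
\W(\mu,\nu)\ge1-\sqrt{2\log(2m)/d}.
\end{equation}
Take $K=\lfloor e^{cd}\rfloor$, where $t:=144c/\gamma^2<1$, and take the least $m$ allowed in (i). As $d\to\infty$ we have $r/d\to t$ and $V\le(ed/r)^r$, so
\[
\limsup_{d\to\infty}\frac{\log(2m)}d\le3t\log(e/t)+4c .
\]
For small $c=c(\gamma)$, this is less than $\gamma^2/2$. By (i), some realization $\nu$ of $\mu_m$ has $\disc_K(\mu,\nu)\le\gamma$, and \eqref{eq:far} gives $\W(\mu,\nu)\ge1-\gamma$ for large $d$. Smaller depths follow by monotonicity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:line}]
All mass travels distance one, so $\W=1$. Let $\Phi$ be the map computed up to some stage of a normalized network. Put $u=\Phi(1)-\Phi(0)$, $v=\Phi(-1)-\Phi(0)$ and $S=|u|^2+|v|^2$. At the input, $u+v=0$ and $S=2$. An affine layer increases neither $|u+v|$ nor $S$.

A ReLU layer multiplies each coordinate of $u$ by a number in $[0,1]$. The new vector $u'$ thus satisfies $|u-u'|^2\le|u|^2-|u'|^2$, and likewise for $v$. If the layer lowers $S$ to $S'$, it increases $|u+v|$ by at most $\sqrt{2(S-S')}$.

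At the output, the discrepancy is $t=|u+v|/2$, and $S\ge2t^2$. Summing over the $K$ ReLU layers and using Cauchy--Schwarz gives $2t\le\sqrt{2K(2-2t^2)}$. Hence $t^2\le K/(K+1)$.
\end{proof}

\section{Limitations}\label{app:limits}

\paragraph{Choice of cost} The results concern the Euclidean $1$-Wasserstein distance. They make no optimality claim for the $\ell_1$ and squared Euclidean costs that \cite{fwc} also uses.

\paragraph{Size of the networks} The depth bound of Theorem~\ref{thm:depth} is proved for unrestricted width and weights of norm at most one. It is not proved for the narrow orthogonal networks of Theorem~\ref{thm:main}. Both constructions use large biases. The upper and lower bounds agree on exponential growth in $d$ at fixed accuracy, but they do not match in $\delta$.

\paragraph{Optimization and downstream fairness} Optimality here means least worst-case discrepancy, and it refers to global solutions of \eqref{eq:fwc}. We do not show that the algorithm of \cite{fwc} finds such a solution, or that gradient training finds our networks. We also do not bound the demographic disparity of a trained classifier in terms of the parameter $\epsilon$.

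\end{document}
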